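# Sharp Finite-Sample Limits for Separating Under-reporting from Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pogit model describes reported counts as Poisson events thinned by a logistic reporting probability. Brennan et al. (2021) bounded the covariance of unbiased estimators in this model when each process has one Gaussian covariate. We prove a lower bound for all estimators, in every dimension and for every log-concave design. It replaces the Fisher information by a version in which the weight of each observation is capped. When the reporting covariates are symmetric and independent of the rate covariates, as in the original setting, a single estimator attains the bound at every parameter value. For covariate blocks of comparable dimension, the necessary and sufficient sample sizes agree up to a constant factor. The original bound can understate the error by a factor linear in the reporting coefficient, and by a further factor exponential in the squared rate coefficient.

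## 1 Introduction

A reported count reflects both the rate $\lambda$ at which events occur and the probability $p$ that an event is recorded. The data inform only the product $\mu=\lambda p$. The Poisson-Logit (Pogit) model separates the factors by giving each its own regression.

Brennan et al. (2021, Theorem 3.2) quantified the difficulty of this separation for independent scalar covariates $x_\lambda\sim\mathcal N(\mu_\lambda,\sigma_\lambda^2)$ and $x_p\sim\mathcal N(0,\sigma_p^2)$. Using the Cramér–Rao inequality, they obtained for unbiased estimators

$$
\operatorname{Cov}(\hat\theta)\succeq\frac1{n\,\mathbb E[\lambda]}
\begin{bmatrix}\dfrac1{\mathbb E[p]\,((\mu_\lambda+\sigma_\lambda^2\theta_\lambda)^2+\sigma_\lambda^2)}&0\\0&2\theta_p^2\end{bmatrix}.\tag{1}
$$

This bound does not cover the constrained and regularized estimators used in practice, which are biased. It also leaves open what accuracy is attainable. In particular, $\mathbb E[\lambda]$ may be dominated by covariate values too rare to appear in the sample.

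**Contributions and roadmap.** First, we prove a **finite-sample lower bound for arbitrary estimators**, allowing many covariates, intercepts, and correlated or shared covariates. Second, we give an **estimator that attains the bound** on a class of designs containing that of (1). It requires no tuning, no bounds on the parameters and no knowledge of the covariate law, and it loses no logarithmic factor. Third, we derive **explicit rates for Gaussian covariates**, which show when the Fisher information gives the correct order of error.

**Paper organization.** Section 2 reviews the model and earlier work. Section 3 states and interprets the results, Section 4 constructs the estimator, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 The Pogit model and existing analyses

### 2.1 The model

We observe $n$ independent copies of $(x,Y)$, where $x=(x_\lambda,x_p)\in\mathbb R^{d_\lambda}\times\mathbb R^{d_p}$ and

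$$
Y\mid x\sim\operatorname{Poi}(\mu),\qquad \mu=\lambda p,\qquad \lambda=\exp(x_\lambda^\top\theta_\lambda),\qquad p=\operatorname{expit}(x_p^\top\theta_p).
$$

The parameter is $\theta=(\theta_\lambda,\theta_p)\in\mathbb R^d$, with $d=d_\lambda+d_p$. The model is due to Winkelmann and Zimmermann (1993), and Papadopoulos and Santos Silva (2012) studied its identifiability. We know of no finite-sample minimax analysis of it.

### 2.2 Results for the two component regressions

In logistic regression with Gaussian design and coefficient norm $R\ge1$, the optimal squared error for estimating $R$ is of order $R^3/n$ once $n\gtrsim Rd$ (Chen and Mazumdar, 2026, building on Chardon, Lerasle and Mourtada, 2024). The cubic term in Lemma 3.1 has the same origin.

For Poisson regression with Gaussian design, Lerasle and Roche (2026) prove the classical risk bound for maximum likelihood when $n$ is exponentially large in the squared coefficient norm. They trace this requirement to rare observations with large weights, and they also give upper bounds for smaller $n$.

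Both component models have concave log-likelihoods. The Pogit model does not, and a change in one of its factors can offset a change in the other.

### 2.3 Estimation by pairwise tests

Our estimator follows the test-based approach of Baraud (2011) and Baraud, Birgé and Sart (2017). Baraud and Chen (2020) apply that approach to regression in exponential families, obtaining Hellinger risk bounds with a logarithmic factor over VC-subgraph classes. Our proof also borrows the small-ball idea of Mendelson (2015) and the use of a band around a separating hyperplane, as in Balcan and Long (2013).

## 3 Characterizing the finite-sample difficulty of deconvolution

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants.

### 3.1 Fisher information in the two-covariate setting

We begin by finding what the Cramér–Rao argument can give.

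**Lemma 3.1.** *In the setting of (1), the Fisher information matrix is diagonal, and its entry $\mathcal I_p$ for $\theta_p$ satisfies*

$$
\frac{\mathbb E[\lambda]}{\mathcal I_p}=\frac2{\mathbb E[x_p^2\,p(1-p)]}\ \ge\ \max\left\{\frac8{\sigma_p^2},\ \frac{6\sqrt{2\pi}}{\pi^2}\,\sigma_p|\theta_p|^3\right\}\ >\ 2.6\,\theta_p^2 .
$$

*The ratio of the two sides of the first inequality tends to one as $\sigma_p|\theta_p|\to0$ and as $\sigma_p|\theta_p|\to\infty$.*

Thus $2\theta_p^2$ in (1) can be replaced by this maximum, which is strictly larger at every parameter value. We show next that even the exact Fisher information can be far too optimistic.

### 3.2 Matching bounds for general designs

Call the design *log-concave* if $x$ has a log-concave law and $\mathbb E[x_jx_j^\top]$ is nonsingular for each $j\in\{\lambda,p\}$. The law may be supported on an affine subspace, so intercepts and shared covariates are allowed.

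Call the design *balanced* if, in addition, $x_p$ is independent of $x_\lambda$ and has the same law as $-x_p$. The design in (1) is balanced. A balanced design may have an intercept in $\lambda$.

The diagonal blocks of the Fisher information are $\mathbb E[w_jx_jx_j^\top]$, where

$$
w_\lambda=\lambda p,\qquad w_p=\lambda p(1-p)^2 .
$$

For an accuracy $\varepsilon>0$, define the *capped information*, the *informative fraction* and the associated norm by

$$
\mathcal I_j(\varepsilon)=\mathbb E\big[\min(w_j,\varepsilon^{-2})\,x_jx_j^\top\big],\qquad
\Psi_j(\varepsilon)=\mathbb E\min(1,\varepsilon^2w_j),\qquad
\|v\|_{j,\varepsilon}^2=\frac{\varepsilon^2\,v^\top\mathcal I_j(\varepsilon)v}{\Psi_j(\varepsilon)} .
$$

All three are evaluated at $\theta$. The quantity $\|\hat\theta_j-\theta_j\|_{j,\varepsilon}$ is the root mean squared error of the linear predictor, with covariate values weighted by $\min(1,\varepsilon^2w_j)$.

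**Theorem 3.2.** *There are universal constants $\varepsilon_0\in(0,1)$ and $c,C,M>0$ such that the following holds for all dimensions, all $n$, all $\theta\in\mathbb R^d$ and $j\in\{\lambda,p\}$.*

**(a) Lower bound.** *Let the design be log-concave and let $0<\varepsilon\le\varepsilon_0$. Let $\Theta_j$ be the set of $\theta'$ that agree with $\theta$ outside block $j$ and satisfy $\|\theta_j'-\theta_j\|_{j,\varepsilon}\le M\varepsilon$. If $n\le c\,d_j/\Psi_j(\varepsilon)$, then every estimator satisfies*

$$
\sup_{\theta'\in\Theta_j}\mathbb P_{\theta'}\big(\|\hat\theta_j-\theta_j'\|_{j,\varepsilon}>2\varepsilon\big)\ge\tfrac12 .\tag{2}
$$

*For any $\theta'\in\Theta_j$, evaluating $\Psi_j(\varepsilon)$ and $\|\cdot\|_{j,\varepsilon}$ at $\theta'$ instead of $\theta$ changes them by at most a factor of two.*

**(b) Upper bound.** *Let the design be balanced. For every $0<\varepsilon\le1$, the estimator of Section 4 satisfies*

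$$
\mathbb P_\theta\big(\|\hat\theta_j-\theta_j\|_{j,\varepsilon}>\varepsilon\big)\le C\sqrt{\frac d{n\,\Psi_j(\varepsilon)}} .
$$

For a balanced design, apply (b) at each point of $\Theta_j$. The least sample size $n_j^*(\varepsilon)$ at which the left side of (2) can be made at most $1/4$ then satisfies

$$
\frac{c\,d_j}{\Psi_j(\varepsilon)}\le n_j^*(\varepsilon)\le\frac{C\,d}{\Psi_j(\varepsilon)} .
$$

These bounds always match for the larger block. They match for both blocks when $d_\lambda\asymp d_p$, and hence throughout the setting of (1).

To compare with (1) directly, let $d_j=1$ and $n\ge c/\Psi_j(\varepsilon_0)$, and choose $\varepsilon_n\le\varepsilon_0$ with $n\Psi_j(\varepsilon_n)=c$. Then every estimator, biased or not, has

$$
\sup_{\theta'\in\Theta_j}\mathbb E_{\theta'}(\hat\theta_j-\theta_j')^2\ge\frac{2c}{n\,\mathcal I_j(\varepsilon_n)} .
$$

This has the Cramér–Rao form, with the capped information in the denominator.

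### 3.3 Explicit rates for Gaussian covariates

**Corollary 3.3.** *Let $x_\lambda$ and $x_p$ be independent standard Gaussian vectors. Put $R_\lambda=|\theta_\lambda|>0$ and $R_p=|\theta_p|$. For $0<\varepsilon\le1$, set*

$$
z=\frac{2\log(1/\varepsilon)}{R_\lambda},\qquad
\alpha=\min\Big\{1,\frac{1+z}{1+R_\lambda}\Big\},\qquad
H=\Phi(-z)+\varepsilon^2\,\mathbb E[\lambda]\,\Phi(z-R_\lambda),
$$

*where $\Phi$ is the standard normal distribution function. The quantities in Theorem 3.2 satisfy*

$$
\begin{aligned}
\Psi_\lambda(\varepsilon)&\asymp H,&\|v\|_{\lambda,\varepsilon}^2&\asymp|v_\perp|^2+(1+\min(z,R_\lambda))^2\,v_\parallel^2,\\
\Psi_p(\varepsilon)&\asymp\frac H{1+\alpha R_p},\qquad&\|v\|_{p,\varepsilon}^2&\asymp|v_\perp|^2+\frac{v_\parallel^2}{(1+\alpha R_p)^2}.
\end{aligned}
$$

*Here $v_\parallel$ and $v_\perp$ are the components of $v$ along and orthogonal to $\theta_j$. If $\theta_p=0$, any direction may be used for that block.*

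Take $d_\lambda=d_p=1$ and $\varepsilon\le\varepsilon_0$. An error of order $\delta=\varepsilon(1+\alpha R_p)$ in $\theta_p$ requires, and is achieved with, $n\asymp(1+\alpha R_p)/H$ observations. Lemma 3.1 gives $\mathcal I_p\asymp\mathbb E[\lambda]/(1+R_p)^3$. The ratio of $\delta^2$ to the exact Cramér–Rao bound is therefore

$$
n\,\mathcal I_p\,\delta^2\asymp\Big(\frac{1+\alpha R_p}{1+R_p}\Big)^3\,\frac{\varepsilon^2\,\mathbb E[\lambda]}H .\tag{3}
$$

There are two regimes. They meet at $z=R_\lambda$, where $n\asymp(1+R_p)\mathbb E[\lambda]$.

If $z\ge R_\lambda$, then $\alpha=1$ and $H\asymp\varepsilon^2\mathbb E[\lambda]$. The optimal squared error is

$$
\delta^2\asymp\frac{(1+|\theta_p|)^3}{n\,\mathbb E[\lambda]} ,
$$

which exceeds (1) by a factor of order $|\theta_p|$ when $|\theta_p|$ is large.

If $z<R_\lambda$, then $H\le Ce^{-z^2/2}$ and $\alpha\ge(1+R_\lambda-z)^{-1}$. Since $\varepsilon^2\mathbb E[\lambda]=e^{R_\lambda^2/2-R_\lambda z}$, the ratio (3) is at least

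$$
\frac{c\,\exp\big((R_\lambda-z)^2/2\big)}{(1+R_\lambda-z)^3}.
$$

The corresponding ratio for $\theta_\lambda$ is at least $c\exp((R_\lambda-z)^2/2)$. So for large $R_\lambda-z$, no estimator approaches either entry of (1) uniformly over $\Theta_j$. The underlying gap between the typical value and the mean of a lognormal sum is familiar from the random energy model (Derrida, 1981).

## 4 An estimator that attains the bound

Let $\psi(t)=\max(-1,\min(1,t))$, and let $\mu_i(\theta)$ be the mean of the $i$th count under $\theta$. We compare two candidates through

$$
S(\theta,\theta')=\sum_{i=1}^n\Big(Y_i-\frac{\mu_i(\theta)+\mu_i(\theta')}2\Big)\,\psi\Big(\log\frac{\mu_i(\theta')}{\mu_i(\theta)}\Big).
$$

This statistic is antisymmetric, and positive values favor $\theta'$. Put $S^*(\theta)=\sup_{\theta'}S(\theta,\theta')$, and choose $\hat\theta$ with

$$
S^*(\hat\theta)\le\inf_{\theta\in\mathbb R^d}S^*(\theta)+1 .\tag{4}
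$$

We have $0\le S^*(\theta)\le\sum_i|Y_i-\mu_i(\theta)|$. Moreover, $S$ is locally Lipschitz in $\theta$, uniformly in $\theta'$, so $S^*$ is continuous. The first point satisfying (4) in a fixed enumeration of $\mathbb Q^d$ is thus a measurable choice.

## 5 Discussion

Theorem 3.2 determines the sample size needed to separate $p$ from $\lambda$ in the setting of Brennan et al., up to universal constants, for all parameter values and all accuracies $\varepsilon\le\varepsilon_0$. At accuracy $\varepsilon$, an observation stops becoming more useful once its Fisher weight reaches $\varepsilon^{-2}$.

Some questions remain open. For unbalanced designs we prove only the lower bound, and it cannot always be sharp, since shared covariates can destroy identifiability. When $d_\lambda$ and $d_p$ are very different, the bounds for the smaller block differ by the factor $d/d_j$. We have not optimized the constants or the dependence on the confidence level. We also give no efficient algorithm for (4), and we do not know whether maximum likelihood has the same guarantee.

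## Appendix A. Standard tools

### A.1 Log-concave laws

Let $U$ be a linear form in a log-concave vector, not necessarily centered, with $\mathbb EU^2=t^2>0$. Borell's lemma (Borell, 1974) and the Paley–Zygmund inequality give

$$
\mathbb Ee^{|U|/(Ct)}\le2,\qquad\mathbb P(|U|\ge t/2)\ge c_0,\tag{5}
$$

with $c_0$ universal. Reweighting a log-concave law by a positive bounded log-concave function preserves log-concavity. Hence (5) holds under every such reweighted law.

Now let $W$ be symmetric and log-concave with identity covariance. Its marginals on subspaces of dimension one or two have densities $f$ that are nonincreasing along rays. They satisfy $f(y)\ge c$ for $|y|\le1/9$, and $f(y)\le Ce^{-c|y|}$ everywhere (Lovász and Vempala, 2007; Klivans, Long and Tang, 2009).

Let $u,u'$ be unit vectors, $Z=u^\top W$ and $z_0=1/20$. Integrating these density bounds gives the following.

- **(L1)** If $h\ge0$ depends on at most two linear forms, then $\mathbb Eh(W/2)\le4\,\mathbb Eh(W)$.
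- **(L2)** If $g\ge0$ is even and nonincreasing on $[0,\infty)$, then $\mathbb Eg(Z)\asymp\mathbb Eg(Z/2)\asymp\int_0^{z_0}g$.
- **(L3)** If $v\perp u$, $t>0$ and $k\in\{2,4\}$, then $\mathbb E\big[|v^\top W|^k/(t+|Z|)^k\big]\le C|v|^kt^{1-k}$.
- **(L4)** $\mathbb P(Z\cdot u'^\top W\le0)\ge c|u-u'|$.

### A.2 Empirical processes

Let $h=(h_{\theta'})$ be a countable family of functions of one observation, indexed by a subset of $\mathbb R^d$. With independent random signs $\varsigma_i$, put

$$
\mathcal R(h)=\mathbb E\sup_{\theta'}\sum_{i=1}^n\varsigma_i\,h_{\theta'}(x_i,Y_i).
$$

Symmetrization gives $\mathbb E\sup_{\theta'}\pm\sum_i(h_{\theta'}(x_i,Y_i)-\mathbb Eh_{\theta'})\le2\mathcal R(h)$. We use three bounds on $\mathcal R$.

- **(R1)** If $h_{\theta'}=v(\theta')^\top\zeta$ for a fixed random vector $\zeta$ of dimension at most $d$, and $\mathbb Eh_{\theta'}^2\le t$ for all $\theta'$, then $\mathcal R(h)\le\sqrt{ndt}$. This follows by whitening $\zeta$ and applying Cauchy–Schwarz.
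- **(R2)** If $|h_{\theta'}-h_{\theta''}|\le|h^1_{\theta'}-h^1_{\theta''}|+|h^2_{\theta'}-h^2_{\theta''}|$ pointwise, then $\mathcal R(h)\le2\mathcal R(h^1)+2\mathcal R(h^2)$ (Maurer, 2016).
- **(R3)** Call $h$ *tame* if $|h|\le C$ and, for every probability measure and every $\delta\in(0,1)$, its $L^2$ covering number at radius $\delta$ is at most $\exp(Cd\log^2(2/\delta))$. Then $\mathcal R(\zeta h)\le C\sqrt{nd\,\mathbb E\zeta^2}$ for any fixed scalar function $\zeta$. This is the uniform entropy bound (van der Vaart and Wellner, 1996, Theorem 2.14.1).

To verify tameness, suppose that for each observation and level $t$, the set $\{\theta':h_{\theta'}>t\}$ is a Boolean combination of $m$ half-spaces. For $N\ge d$, an arrangement of $Nm$ hyperplanes has at most $(CNm/d)^d$ sign patterns. So the VC-subgraph dimension is at most $Cd\log(2m)$. If $h$ is bounded, its log covering number is then at most $Cd\log(2m)\log(2/\delta)$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

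Bounded families with $m\le4$ are therefore tame. So are Lipschitz functions of a bounded number of tame families.

## Appendix B. Proof of Lemma 3.1

The off-diagonal entry is $\mathbb E[\lambda x_\lambda]\,\mathbb E[x_pp(1-p)]$, which vanishes because the second integrand is odd. Replacing $x_p$ by $-x_p$ exchanges $p$ and $1-p$, so

$$
\mathcal I_p=\mathbb E[\lambda]\,\mathbb E[x_p^2p(1-p)^2]=\tfrac12\mathbb E[\lambda]\,\mathbb E[x_p^2p(1-p)].
$$

The last expectation is at most $\sigma_p^2/4$. For $\theta_p\ne0$, it also equals

$$
\frac1{\sqrt{2\pi}\,\sigma_p|\theta_p|^3}\int t^2\operatorname{expit}'(t)\,e^{-t^2/(2\sigma_p^2\theta_p^2)}\,dt\le\frac{\pi^2/3}{\sqrt{2\pi}\,\sigma_p|\theta_p|^3},
$$

since the logistic law has variance $\pi^2/3$. Dominated convergence gives both limits. Finally, apply $\max(s,t)\ge s^{1/3}t^{2/3}$ and note that $2(6\sqrt{2\pi}/\pi^2)^{2/3}>2.6$. ∎

## Appendix C. Proof of Theorem 3.2(a)

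Write $k=d_j$, $w=w_j$ and $\Psi=\Psi_j(\varepsilon)$. Choose coordinates in which $\|\cdot\|_{j,\varepsilon}$ is Euclidean. Let $\mathbb E_\varepsilon$ denote expectation under the design law reweighted by $\min(1,\varepsilon^2w)/\Psi$. This weight is log-concave because $\lambda$, $p$ and $1-p$ are.

For $\theta'\in\Theta_j$, put $\Delta=\theta_j'-\theta_j$ and $U=x_j^\top\Delta$. We choose $M$ below, and then take $\varepsilon_0$ so that $M\varepsilon_0$ is sufficiently small. By (5),

$$
\mathbb E_\varepsilon[U^2e^{4|U|}]\le CM^2\varepsilon^2 .\tag{6}
$$

**Stability.** Passing from $\theta$ to $\theta'$ multiplies $w$ by a factor between $e^{-2|U|}$ and $e^{2|U|}$. It therefore multiplies $\min(1,\varepsilon^2w)$ by a factor $q$ in the same range. By (6), $\mathbb E_\varepsilon(q-1)^2\le CM^2\varepsilon^2$. Cauchy–Schwarz and (5) give

$$
\mathbb E_\varepsilon q=1+O(M\varepsilon),\qquad\mathbb E_\varepsilon[q\,(v^\top x_j)^2]=|v|^2(1+O(M\varepsilon)).
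$$

This proves the last assertion of (a).

**A comparison experiment.** Let $\pi_0=\mathcal N(0,M^2\varepsilon^2I_k/(4k))$, and let $\pi$ be $\pi_0$ conditioned on $|\Delta|\le M\varepsilon$. Markov's inequality gives $\pi\le2\pi_0$. Call an observation *heavy* if $\varepsilon^2w>1$. This property depends on its covariates and on $\theta$, but not on $\Delta$.

Let $P$ be the joint law of $\Delta\sim\pi$ and a sample from $\theta'$. Let $P_0$ be the same law, except that the counts of observations that are not heavy are drawn under $\theta$.

Put $L=\log(\mu(\theta')/\mu(\theta))$. If $j=\lambda$, then $L=U$. If $j=p$, then $|L|\le|U|$ and $|L|\le(1-p)|U|e^{|U|}$. In both cases

$$
\mathrm{KL}\big(\operatorname{Poi}(\mu e^L)\,\|\,\operatorname{Poi}(\mu)\big)=\mu(Le^L-e^L+1)\le\mu L^2e^{|L|}\le wU^2e^{3|U|}.
$$

Only observations with $\varepsilon^2w\le1$ contribute to the divergence. So (6) yields

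$$
\mathrm{KL}(P\|P_0)\le CM^2n\Psi .\tag{7}
$$

**The heavy observations do not suffice.** Let $E$ be the event that at most $k/2$ observations are heavy and $|\hat\theta_j-\theta_j'|\le2\varepsilon$.

Consider $P_0$ with $\pi$ replaced by $\pi_0$, and condition on a design with at most $k/2$ heavy observations. The counts depend on $\Delta$ only through its projection on the span of the heavy vectors $x_{i,j}$. The orthogonal component of $\Delta$ is thus independent of the counts, and it is Gaussian in dimension $m\ge k/2$.

The probability that this component lies in any given ball of radius $2\varepsilon$ is at most the volume of the ball times the maximal density. This is at most $(16ek/(mM^2))^{m/2}$. For $M\ge10$, we obtain

$$
P_0(E)\le2(10/M)^{k/2}.
$$

Fix a universal $M$ for which the right side is at most $e^{-8k}$. Then choose $c\le1/8$ so that (7) is at most $k$ whenever $n\Psi\le ck$. The data processing inequality gives

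$$
P(E)\le\frac{\mathrm{KL}(P\|P_0)+\log2}{\log(1/P_0(E))}\le\frac14 .
$$

Each observation is heavy with probability at most $\Psi$. Hence more than $k/2$ are heavy with probability at most $2n\Psi/k\le1/4$. It follows that $P(|\hat\theta_j-\theta_j'|\le2\varepsilon)\le1/2$, which proves (2). ∎

## Appendix D. Proof of Theorem 3.2(b)

### D.1 Notation

The statement and condition (4) are invariant under linear changes of $x_p$, so assume that $x_p$ has identity covariance. Write $\sigma=\operatorname{expit}$. Fix the true parameter $\theta$, and use primes for quantities evaluated at a candidate $\theta'$. Put

$$
T=x_p^\top\theta_p,\qquad V=T'-T,\qquad U=x_\lambda^\top(\theta_\lambda'-\theta_\lambda),\qquad G=\log(p'/p),\qquad L=U+G .
$$

Write $\theta_p=Ru$ with $R\ge0$ and $|u|=1$, and put $Z=u^\top x_p$. We measure the changes in the two factors by

$$
a=\sqrt\mu\,|\psi(U)|,\qquad b=3\sqrt\lambda\,\big|\sqrt{p'}-\sqrt p\big|,\qquad Q=\Big|\int_T^{T'}e^{-|t|/2}\,dt\Big| .
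$$

With $w=\lambda e^{-|T|}$, the definition of $Q$ gives

$$
e^{-1}w\,\psi(V)^2\le\lambda Q^2\le wV^2e^{|V|}.\tag{8}
$$

Let $K\ge1$ and $\omega(t)=\min(K^2,t)$. The function $\omega$ is subadditive, and $\omega(yt)\le y\,\omega(t)$ for $y\ge1$. We fix $K$ in Section D.5, and *no constant before that section depends on $K$*. Define

$$
D(\theta')=\mathbb E\,\omega(\lambda\psi(U)^2)+\mathbb E\,\omega(\lambda Q^2),\qquad\mathcal B_r=\{\theta':D(\theta')\le r\},\qquad\Omega=\mathbb E\,\omega(\lambda).
$$

Since $S$ and $D$ are continuous, we may take suprema over a countable dense subset of $\mathcal B_r$ containing $\theta$.

The family $\psi(L)$ is tame. Indeed, $\log\sigma(t)$ is uniformly within $\delta$ of a minimum of $m\le C\delta^{-2}$ affine functions: take $0$, $t$, and the tangents at the multiples of $\delta$ in $[-\log(1/\delta),\log(1/\delta)]$. After this replacement in $\log p'$, the nontrivial superlevel sets of $\psi(L)$ are intersections of $m$ half-spaces in $\theta'$. The covering bound in Section A.2 now applies.

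### D.2 The two factors cannot cancel

**Lemma D.1.** *For every $\theta'$,*

$$
(a-b)_+^2+b^2\mathbf 1\{UV\ge0\}\le10\max(\mu,\mu')\,\psi(L)^2,\tag{9}
$$

$$
b^2\le3\lambda Q^2,\qquad\mathbb E[\omega(b^2);\,UV\ge0]\ge c\,\mathbb E\,\omega(\lambda Q^2).\tag{10}
$$

*Proof.* We have $|\sqrt{p'}-\sqrt p|=\sqrt{\max(p,p')}\,(1-e^{-|G|/2})$. Hence

$$
b/3\le\sqrt{\lambda\max(p,p')}\,|\psi(G)|\le b .
$$

Subadditivity of $|\psi|$ now gives $a\le\sqrt\mu\,|\psi(L)|+b$.

The sign of $G$ is that of $V$. If $UV\ge0$, it follows that $|L|\ge|G|$ and $\max(\mu,\mu')\ge\lambda\max(p,p')$. In that case $b^2\le9\max(\mu,\mu')\psi(L)^2$. This proves (9).

Next, $e^{-|t|}/6\le(\sqrt\sigma)'(t)\le e^{-|t|/2}/2$. The upper bound gives the first part of (10). The lower bound and a change of variables give

$$
b(x_\lambda,x_p/2)\ge\sqrt\lambda\,Q(x_p)/4 .
$$

Conditioning on $x_\lambda$ and applying (L1), we obtain

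$$
\mathbb E[\omega(b^2);\,UV\ge0]\ge\tfrac1{64}\,\mathbb E[\omega(\lambda Q^2);\,UV\ge0].
$$

Under $x_p\mapsto-x_p$, the quantities $\lambda$, $U$ and $Q$ are unchanged, while $V$ changes sign. So the last expectation is at least $\frac12\mathbb E\,\omega(\lambda Q^2)$. ∎

### D.3 Bounding the Poisson noise

For $|y|\le1$, let $N(y)=(Y-\mu)y-\mu y^2/8$.

**Lemma D.2.** *There are a function $\tilde N\ge N$ and variables $B,J\ge0$, all depending only on $(\mu,Y)$, such that $\tilde N(0)=0$, $|\tilde N|\le B$, $\tilde N$ is $J$-Lipschitz on $[-1,1]$, and*

$$
\mathbb E[\tilde N(y)\mid x]\le0,\qquad\mathbb E[B+B^2\mid x]\le C\min(1,\mu),\qquad\mathbb E[J^2\mid x]\le C\mu .
$$

*Proof.* If $\mu\le1$, take $\tilde N=N$ and $B=J=|Y-\mu|+\mu$. The moment bounds follow from $\mathbb E[|Y-\mu|\mid x]\le2\mu$ and $\operatorname{Var}(Y\mid x)=\mu$.

If $\mu>1$, put $\xi=(Y-\mu)/\sqrt\mu$. Given $x$, it has mean zero, variance one and fourth moment at most four. Take $B=40(1+\xi^2)$ and $\tilde N=\max(N,-B)$. With $t=\sqrt\mu\,y$,

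$$
N=\xi t-t^2/8\le4\xi^2-t^2/16 .
$$

In particular $|\tilde N|\le B$. If $t^2\le64$, then $N\ge-\xi^2/2-40$, so $\tilde N=N$ has nonpositive mean. If $t^2>64$, then $\tilde N\le4\xi^2-4$, which has mean zero.

Wherever $N>-B$, we have $|t|\le C(1+|\xi|)$. So we may take $J=C\sqrt\mu\,(1+|\xi|)$. ∎

### D.4 Localization

The set $\mathcal B_r$ may be unbounded. The next lemma controls it through one function $F$ that dominates $a^2$ and $b^2$ up to a small error.

**Lemma D.3.** *For each $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. For each $r>0$ there are a function $F(x)>0$ with $\mathbb E\,\omega(F)\le C_\eta r$ and, for each $\theta'\in\mathcal B_r$, functions $\tilde L(x)$ and $\rho(x_p)\in[0,1]$ that vanish when $\theta'=\theta$, such that:*

1. *$\tilde L=L$ wherever $\rho<1$, and $\Omega\,\mathbb E\rho\le\eta r$;*
2. *$\mathbb E[\omega(a^2);\,a^2>F]+\mathbb E[\omega(b^2);\,b^2>F]\le\eta r$;*
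3. *with $J_F=J\,\mathbf 1\{F\le K^2\}$, we have $\mathcal R(J_F\psi(\tilde L))+\mathcal R(B\rho)\le C_\eta\sqrt{ndr}$.*

*Proof.* Let $C_0=3/c_0$ and $\varphi=r/\Omega$. We first choose $s_0\in(0,1)$ small in terms of $\eta$. We then choose $\varphi_0\le1/C_0$ small and $A\ge1$ large in terms of $s_0$ and $\eta$. Constants $C'$ depend only on $s_0$.

**Case 1: $\varphi\ge\varphi_0$.** Take $F=9\lambda$, $\tilde L=L$ and $\rho=0$. Then $a^2,b^2\le F$ and $\mathbb E\,\omega(F)\le9r/\varphi_0$. Since $\mathbb EJ_F^2\le C\Omega$, property 3 follows from (R3).

**The rate block when $\varphi<\varphi_0$.** By continuity, choose $s_\lambda\in(0,1)$ with $\mathbb E\,\omega(s_\lambda\lambda)=C_0r$. Let $\mathbb E_\lambda$ denote expectation under the design law reweighted by $\omega(s_\lambda\lambda)/(C_0r)$.

On $\mathcal B_r$ we have $\mathbb E_\lambda U^2\le4s_\lambda$. Otherwise, (5) would give $\psi(U)^2\ge s_\lambda$ with reweighted probability at least $c_0$. This would force $D\ge c_0C_0r=3r$.

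In both remaining cases we take $F\ge A^2s_\lambda\lambda$. Then $a^2>F$ implies $U^2>A^2s_\lambda$. Since $\mathbb E_\lambda U^4\le Cs_\lambda^2$ by (5),

$$
\mathbb E[\omega(a^2);\,a^2>F]\le C_0r\,\mathbb E_\lambda[U^2/s_\lambda;\,U^2>A^2s_\lambda]\le Cr/A^2 .\tag{11}
$$

Also $\mathbb E[J_F^2U^2]\le C\,\mathbb E[\omega(s_\lambda\lambda)U^2]/s_\lambda\le Cr$. By (R1),

$$
\mathcal R(J_FU)\le C\sqrt{ndr}.\tag{12}
$$

**Case 2: $\varphi<\varphi_0$ and $\mathbb E\,\omega(s_0w)\ge C_0r$.** Choose $s\in(0,s_0]$ with $\mathbb E\,\omega(sw)=C_0r$. Let $\mathbb E_s$ denote expectation under reweighting by the log-concave function $\omega(sw)/(C_0r)$. By (8), $\mathbb E\,\omega(w\psi(V)^2)\le er<3r$ on $\mathcal B_r$. The argument just used therefore gives $\mathbb E_sV^2\le4s$.

Take $F=A^2(s_\lambda\lambda+sw)$, so that $\mathbb E\,\omega(F)\le2A^2C_0r$. By (8) and (10), $b^2\le y\,sw$, where $y=3V^2e^{|V|}/s$. For small $s_0$, (5) gives $\mathbb E_sy^2\le C$. Thus

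$$
\mathbb E[\omega(b^2);\,b^2>F]\le C_0r\,\mathbb E_s[y;\,y>A^2]\le Cr/A^2 .
$$

Together with (11), this proves property 2 for large $A$.

To construct $\rho$, put $\bar R=\max(1,R)$ and $g(t)=\mathbb E\,\omega(s\lambda e^{-R|t|})$. The function $g$ is even and nonincreasing in $|t|$. It satisfies $g(t)\ge g(0)/e\ge s\Omega/e$ for $|t|\le1/\bar R$. Since $\mathbb Eg(Z)=C_0r$, it follows that

$$
s\Omega/\bar R\le Cr,\qquad\int_0^{z_0}t^2g(t)\,dt\ge c\bar R^{-2}\int_0^{z_0}g .\tag{13}
$$

The first inequality uses (L2). For the second, the integral of $g$ over $[0,z_0/(2\bar R)]$ is at most $e$ times its integral over the next interval of the same length.

Write $\theta_p'-\theta_p=\beta u+v_\perp$ with $v_\perp\perp u$. Bound the joint density of $Z$ and $v_\perp^\top x_p/|v_\perp|$ from below on $[-z_0,z_0]^2$, using only the density of $Z$ if $v_\perp=0$. The cross term integrates to zero over this square, so

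$$
\mathbb E[g(Z)V^2]\ge c\int_0^{z_0}g(t)\,(\beta^2t^2+|v_\perp|^2)\,dt .
$$

By (L2) and (13), $\beta^2/\bar R^2+|v_\perp|^2\le C\,\mathbb E_sV^2\le Cs$. Hence

$$
V=\tau T+v^\top x_p,\qquad|\tau|+|v|\le C\sqrt s,
$$

where $(\tau,v)=(\beta/R,v_\perp)$ if $R>1$, and $(\tau,v)=(0,\theta_p'-\theta_p)$ otherwise. Take $s_0$ small enough that $|\tau|\le1/4$, and define

$$
\ell=\frac{4\,v^\top x_p}{1+|T|},\qquad\rho=\min(1,\ell^4).
$$

Then $\rho<1$ implies $|V|\le1+|T|/2$. For $k=2,4$ we have $\mathbb E\ell^k\le Cs^{k/2}/\bar R$, by (L3) if $R>1$ and by (5) otherwise. Independence and (13) now give

$$
\Omega\,\mathbb E\rho\le Cs_0r,\qquad\mathbb E[B^2\ell^2]\le Cr .
$$

Since $\rho$ is $4$-Lipschitz in $\ell$, (R1) and (R2) give $\mathcal R(B\rho)\le C\sqrt{ndr}$.

Let $\tilde V$ be $V$ clipped to $\pm(1+|T|/2)$, and set

$$
\tilde L=U+\log\sigma(T+\tilde V)-\log\sigma(T).
$$

Property 1 holds for small $s_0$. The function $\tilde L$ is Lipschitz in $V$ with constant $\nu=\sigma(1+|T|/2-T)$. Considering each sign of $T$ shows that $\mu\nu^2\le e^2w$. Consequently

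$$
\mathbb E[J_F^2\nu^2V^2]\le C\,\mathbb E[\omega(sw)V^2]/s\le Cr .
$$

Property 3 follows from (R1), (R2) and (12).

**Case 3: $\varphi<\varphi_0$ and $\mathbb E\,\omega(s_0w)<C_0r$.** Now $\mathbb E\,\omega(w)\le C'r$, so independence gives $\mathbb P(|T|\le1)\le C'\varphi$. On the event $\{TT'\le0,\ |T|>1\}$ we have $Q\ge1/2$, so this event has probability at most $4\varphi$. Thus $\mathbb P(TT'\le0)\le C'\varphi$ on $\mathcal B_r$.

For small $\varphi_0$, neither $\theta_p$ nor $\theta_p'$ can vanish. By (L4), the direction $u'=\theta_p'/|\theta_p'|$ satisfies

$$
u'=\tau u+v,\qquad v\perp u,\qquad\tau\ge3/4,\qquad|v|\le C'\varphi .
$$

Next, $e^{-|T'|/2}\le e^{-|T|/2}+Q/2$, which gives $\mathbb E\,\omega(\lambda e^{-|T'|})\le C'r$. Put

$$
R_0=\inf_{\theta'\in\mathcal B_r}|\theta_p'|\le R,\qquad q=e^{-R_0|Z|/2}.
$$

Apply (L2), in the directions $u'$ and $u$, to $t\mapsto\mathbb E\,\omega(\lambda e^{-|\theta_p'||t|})$. Passing to the infimum by dominated convergence gives $\mathbb E\,\omega(\lambda q)\le C'r$. Define

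$$
F=A^2s_\lambda\lambda+9\lambda\big(q+\mathbf 1\{|Z|\le A\varphi\}\big),\qquad\ell=\frac{8\,v^\top x_p}{A\varphi+|Z|},\qquad\rho=\min(1,\ell^4).
$$

Since $Z$ has bounded density, $\mathbb E\,\omega(F)\le C'A^2r$. By (L3),

$$
\Omega\,\mathbb E\rho\le C'r/A^3,\qquad\mathbb E[B^2\ell^2]\le C'r .
$$

As in Case 2, it follows that $\mathcal R(B\rho)\le C'\sqrt{ndr}$.

Suppose that $\rho<1$ and $|Z|>A\varphi$. Then $|v^\top x_p|<|Z|/4$. So $T$ and $T'$ both have the sign of $Z$, and both have absolute value at least $R_0|Z|/2$. It follows that $b^2\le9\lambda|p'-p|\le9\lambda q$, and that $|G|\le q$ if $Z>0$.

Because $b^2\le9\lambda$ always, $b^2>F$ implies $\rho=1$. Hence $\mathbb E[\omega(b^2);\,b^2>F]\le9\,\Omega\,\mathbb E\rho$. With (11), this proves property 2 for large $A$.

Let $\tilde G$ be $G$ clipped to $[-q,q]$. Set $\tilde L=L$ on $\{Z\le A\varphi\}$ and $\tilde L=U+\tilde G$ on $\{Z>A\varphi\}$. Property 1 holds for large $A$. We check property 3 on the two regions separately.

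On $\{Z\le A\varphi\}$ we have $\mu\le F$, because $p\le q$ when $Z<0$. Thus $\mathbb E[J_F^2;\,Z\le A\varphi]\le C\,\mathbb E\,\omega(F)$, and (R3) applies to the tame family $\psi(L)$.

On $\{Z>A\varphi\}$, (R2) bounds the contribution by $2\mathcal R(J_FU)+2\mathcal R(J_F\tilde G)$. The first term is covered by (12). The family $\tilde G/q$ is bounded and monotone in $T'$, hence tame. Since $\mathbb E[J_F^2q^2]\le C\,\mathbb E\,\omega(F)$, (R3) covers the second term. ∎

### D.5 Completing the proof

**Step 1: a pointwise bound.** Fix $r>0$ and apply Lemma D.3. The summand of $S(\theta,\theta')$ is $(Y-\mu)\psi(L)-(\mu'-\mu)\psi(L)/2$. Since $1-e^{-|L|}\ge|\psi(L)|/2$, it is at most

$$
N(\psi(L))-\tfrac18\max(\mu,\mu')\,\psi(L)^2 .
$$

Put $\tilde a=\min(a,\sqrt{\omega(F)})$ and $\tilde b=\min(b,\sqrt{\omega(F)})$, and define

$$
f=(\tilde a-\tilde b)_+^2+\tilde b^2\mathbf 1\{UV\ge0\},\qquad
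h=\mathbf 1\{F\le K^2\}\,\tilde N(\psi(\tilde L))+2B\rho,\qquad
h_0=B\,\mathbf 1\{F>K^2\}.
$$

Note that $(\tilde a-\tilde b)_+\le(a-b)_+$. By (9), Lemma D.2 and property 1, the summand is at most $h+h_0-f/80$.

**Step 2: the means.** Property 2 and (10) give

$$
\mathbb Ef\ge\mathbb E[\tilde b^2;\,UV\ge0]\ge c\,\mathbb E\,\omega(\lambda Q^2)-\eta r .
$$

The event $\{p\ge1/2\}$ has probability at least $1/2$ and is independent of $x_\lambda$. Also $\tilde a^2\le2f+2\tilde b^2$ and $\tilde b^2\le3\,\omega(\lambda Q^2)$. Therefore

$$
\mathbb E\,\omega(\lambda\psi(U)^2)\le4\,\mathbb E\,\omega(a^2)\le4\,\mathbb E\tilde a^2+4\eta r\le C(\mathbb Ef+\eta r).
$$

Combining the two displays gives $\mathbb Ef/80\ge\kappa D-C\eta r$ for a universal $\kappa>0$.

Lemma D.2, property 1 and the bound $\mathbb P(F>K^2)\le\mathbb E\,\omega(F)/K^2$ give

$$
\mathbb E(h+h_0)\le C\eta r+CC_\eta r/K^2 .
$$

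Choose $\eta$ small and then $K$ large. Both are now universal constants, and on $\mathcal B_r$,

$$
\mathbb E(h+h_0-f/80)\le-\kappa D+\kappa r/4 .
$$

**Step 3: the fluctuations.** Property 3 and (R2) give $\mathcal R(h)\le C\sqrt{ndr}$. The function $h_0$ does not depend on $\theta'$, and $\mathbb Eh_0^2\le Cr$.

For fixed $x$, the superlevel sets of $\tilde a$ and $\tilde b$ are unions of at most two half-spaces in $\theta'$. The set $\{UV\ge0\}$ is a Boolean combination of four. So $f/\omega(F)$ is tame. Since $\mathbb E[\omega(F)^2]\le Cr$, (R3) gives $\mathcal R(f)\le C\sqrt{ndr}$.

Both $h$ and $f$ vanish at $\theta'=\theta$, so the suprema of their centered sums are nonnegative. Symmetrization and Step 2 yield

$$
\mathbb E\sup_{\theta'\in\mathcal B_r}\big[S(\theta,\theta')+\kappa nD(\theta')-\kappa nr/4\big]_+\le C\sqrt{ndr}.\tag{14}
$$

**Step 4: locating the estimator.** Fix $r_0>0$ and put $r_m=2^mr_0$ for $m\ge0$. By Markov's inequality and a union bound, with probability at least $1-C\sqrt{d/(nr_0)}$ the supremum in (14) at $r=r_m$ is at most $\kappa nr_m/8$ for every $m$.

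For any $\theta'$, the least $m$ with $D(\theta')\le r_m$ satisfies $r_m\le r_0+2D(\theta')$. On this event, therefore,

$$
S(\theta,\theta')\le\kappa n\big(\tfrac38r_0-\tfrac14D(\theta')\big)\qquad\text{for all }\theta'\in\mathbb R^d .
$$

In particular $S^*(\theta)\le3\kappa nr_0/8$. Antisymmetry and (4) give $-S(\theta,\hat\theta)\le S^*(\hat\theta)\le S^*(\theta)+1$. Hence

$$
D(\hat\theta)\le3r_0+\frac4{\kappa n}.\tag{15}
$$

**Step 5: from $D$ to the coefficients.** We have $w_\lambda\le\lambda$ and $w_p\le w$. By (8), for either block $j$,

$$
D(\theta')\ge e^{-1}\,\mathbb E\min\big(1,\ w_j\,\psi(x_j^\top(\theta_j'-\theta_j))^2\big).
$$

Suppose that $\|\theta_j'-\theta_j\|_{j,\varepsilon}>\varepsilon$. Under the reweighted law of Appendix C, (5) gives $|x_j^\top(\theta_j'-\theta_j)|\ge\varepsilon/2$ with probability at least $c_0$. Since $\varepsilon\le1$, it follows that

$$
D(\theta')\ge\frac{c_0}{4e}\,\Psi_j(\varepsilon).
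$$

Take $r_0=c\,\Psi_j(\varepsilon)$, with $c$ so small that $(3+4/\kappa)c<c_0/(4e)$. If $nr_0\ge1$, then (15) forces $\|\hat\theta_j-\theta_j\|_{j,\varepsilon}\le\varepsilon$ on the event of Step 4. If $nr_0<1$, the claimed probability bound exceeds one for a suitable $C$. ∎

## Appendix E. Proof of Corollary 3.3

Let $X\sim\mathcal N(0,1)$ have density $\phi$. The Mills ratio $m(t)=\Phi(-t)/\phi(t)$ is decreasing, and $m(t)\asymp(1+t)^{-1}$ for $t\ge0$. Regard $H$ and $\alpha$ as functions of $z\ge0$. Completing the square gives

$$
H(z)=\mathbb E\min(1,e^{R_\lambda(X-z)})=\phi(z)\,[m(z)+m(R_\lambda-z)].
$$

Differentiating the expectation, we find

$$
-\frac{H'(z)}{R_\lambda H(z)}=\frac{m(R_\lambda-z)}{m(z)+m(R_\lambda-z)}\asymp\alpha(z).\tag{16}
$$

For $z\ge R_\lambda/2$, both sides of the comparison lie in $[1/2,1]$. For $z<R_\lambda/2$, it follows from the estimate on $m$.

**The rate block.** Averaging $\min(1,\varepsilon^2\lambda p)$ over $x_p$ gives a value between $\frac14\min(1,\varepsilon^2\lambda)$ and $\min(1,\varepsilon^2\lambda)$. Thus $\Psi_\lambda\asymp H$, and we may compute the norm with the latter weight.

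Under this weight, the coordinates orthogonal to $\theta_\lambda$ remain independent standard normals. The parallel coordinate has density $f(t)\propto\phi(t)\min(1,e^{R_\lambda(t-z)})$, with mode $t_*=\min(z,R_\lambda)$. It satisfies $-(t-t_*)(\log f)'(t)\ge(t-t_*)^2$. Integration by parts gives $\int(t-t_*)^2f\le1$.

Hence $\int t^2f\le(1+t_*)^2$, and $\int t^2f\ge(t_*-1)^2$ when $t_*\ge2$. When $t_*<2$, the inequality $(\log f)'(t)\ge-t$ shows that $f(t_*)\le C$, so $\int t^2f\ge c$. In all cases $\int t^2f\asymp(1+t_*)^2$, as claimed.

**The reporting block.** With $T=x_p^\top\theta_p$,

$$
\tfrac18\lambda e^{-|T|}\,\mathbf 1\{T\le0\}\le w_p\le\lambda e^{-|T|}.
$$

By symmetry of $x_p$, replacing $w_p$ by $\lambda e^{-|T|}$ changes $\Psi_p$ and the norm only by constant factors. Averaging the resulting weight over $x_\lambda$ gives $H(z+|T|/R_\lambda)$.

Since $\alpha$ is nondecreasing, (16) implies

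$$
H(z+y/R_\lambda)\le H(z)\,e^{-c\alpha(z)y}\qquad(y\ge0).
$$

For $0\le y\le1/\alpha(z)$ we have $\alpha(z+y/R_\lambda)\le3\alpha(z)$. This is immediate if $\alpha(z)\ge1/2$. Otherwise $R_\lambda>1$ and $y/R_\lambda\le2$, which gives the same conclusion. So (16) also gives $H(z+y/R_\lambda)\ge cH(z)$ on this range.

Integrating these two bounds against $\phi$, we obtain

$$
\mathbb E\big[X^kH(z+R_p|X|/R_\lambda)\big]\asymp\frac{H(z)}{(1+\alpha R_p)^{k+1}},\qquad k=0,2 .
$$

The case $k=0$ gives $\Psi_p$. The ratio of the two cases gives the coefficient of $v_\parallel^2$. The orthogonal coordinates are unaffected by the weight and contribute $|v_\perp|^2$. ∎
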